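# Gradient Scalability of the Linear Clifford Encoder from a First Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateaus limit the size at which Variational Quantum Algorithms (VQAs) can be trained. Meyer, Scala, Tacchino and Lucchi showed that a pair of Clifford operators, their *Linear Clifford Encoder (LCE)*, gives any circuit of Clifford gates and Pauli rotations a gradient of constant size on a small patch of the cost landscape. Their proof controls the full Taylor series of the gradient. We give a short proof that uses no series expansion and no higher derivatives. For each Pauli term, the mean gradient is exactly the gradient at the origin times a power of $\mathbb E[\cos\theta_1]$, and the theorem follows by squaring the mean. The resulting bound is stronger. It does not involve the norm of the observable, it extends from random observables to fixed ones, and it remains inverse-polynomial on patches of size $\sqrt{\log D/D}$, where $D$ is the number of parameters.

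## I. Introduction

A VQA minimizes an expectation value over the angles of a Parameterized Quantum Circuit (PQC). For many circuits, gradients at random angles are exponentially small in the number of qubits [1]. Small-angle initialization can avoid such barren plateaus [2–4], but the guarantees for general circuits need a slope or curvature at the center of the patch. Meyer, Scala, Tacchino and Lucchi [5] create this slope by placing one Clifford operator before the circuit and one after it. Their main gradient theorem [5, Theorem 2] states that, with high probability over a random observable, the modified cost has a mean squared gradient of order one near the origin.

This work reproves that theorem by computing a first moment in place of estimating a second one. The original argument bounds derivatives of every order with a higher-order parameter-shift rule, expands the gradient in a multivariate Taylor series, squares the series, and sums its moments. All of these steps can be dropped. An averaged rotation only rescales a Pauli string, so a Pauli term with zero gradient at the origin has exactly zero mean gradient on every patch. With high probability, the encoder leaves a single term with nonzero gradient at the origin. The inequality $\mathbb E[g^2]\ge(\mathbb E g)^2$ then finishes the proof.

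The rescaling of Pauli strings by an averaged rotation is well known. Heyraud et al. [6] use it to estimate mean gradients, and Kulshrestha et al. [7] build a first-moment test for initializations on it. The encoder principle and the idea of counting diagonal Pauli strings are due to Ref. [5]. Our contribution is the observation that these ingredients together remove the need for any error estimate. The runtime theorems of Ref. [5] for the Taylor surrogate are separate results, which we neither use nor reprove.

Sec. II fixes the setting, and Sec. III states the results. Sec. IV tests the bound on a solvable circuit, and Sec. V concludes. Appendix A compares the argument with earlier ones. Appendix B contains the complete proof of the main theorem, and Appendix C proves two complements.

## II. Preliminaries

### A. Stabilizer Formalism

A *Pauli string* is an element of $\{I,X,Y,Z\}^{\otimes N}$, and a *signed string* is a Pauli string multiplied by $\pm1$. We use the following textbook facts [8].

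- Two signed strings either commute or anticommute, and distinct Pauli strings are orthogonal in the trace inner product.
- Clifford operators permute the signed strings by conjugation. Single-qubit Cliffords act transitively on $\{\pm X,\pm Y,\pm Z\}$.
- With $|0\rangle:=|0\rangle^{\otimes N}$, a Pauli string has $\langle0|P|0\rangle=0$ unless it is diagonal, that is, $P\in\{I,Z\}^{\otimes N}$.

For signed strings $V,T$, the rotation $R_V(t):=e^{-\mathrm itV/2}$ satisfies

$$
R_V(t)^\dagger\,T\,R_V(t)=
\begin{cases}
T, & VT=TV,\\
\cos t\;T+\sin t\;\mathrm iVT, & VT=-TV.
\end{cases}
\tag{1}
$$

Indeed, in the second case the left side equals $e^{\mathrm itV}T$. In that case $\mathrm iVT$ is again a signed string.

### B. Variational Quantum Algorithms

As in Ref. [5], the circuit and the observable are

$$
U(\theta)=R_{V_D}(\theta_D)W_D\cdots R_{V_1}(\theta_1)W_1,
\qquad
H=\sum_{i\in\mathcal I}c_iP_i .
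\tag{2}
$$

Here the $W_j$ are arbitrary Clifford operators, each $V_j$ is $X$, $Y$ or $Z$ on one qubit, the $c_i$ are real, and the $P_i$ are non-identity Pauli strings. We call $H$ *random* if the $P_i$ are drawn independently and uniformly from the $4^N-1$ non-identity strings. Signs are absorbed into the coefficients.

A pair $(Q,\tilde Q)$ of Clifford operators defines the encoded circuit and its cost,

$$
\tilde U(\theta):=\tilde Q\,U(\theta)\,Q,
\qquad
\tilde C(\theta):=\langle0|\tilde U(\theta)^\dagger H\,\tilde U(\theta)|0\rangle .
$$

We fix a direction $k\in[D]$ and split the gradient into its Pauli contributions:

$$
\partial_{\theta_k}\tilde C=\sum_{i\in\mathcal I}c_i\,g_{P_i},
\qquad
g_P(\theta):=\partial_{\theta_k}\langle0|\tilde U(\theta)^\dagger P\,\tilde U(\theta)|0\rangle .
\tag{3}
$$

### C. Barren Plateaus and Landscape Patches

The angles are drawn from $\mathcal N(0,\sigma^2I_D)$ or $\operatorname{Unif}([-\sigma,\sigma]^D)$, and $\sigma>0$ is the *patch size*. Following Ref. [5], we exclude a barren plateau by bounding $\mathbb E_\theta[(\partial_{\theta_k}\tilde C)^2]$, and hence $\mathbb E_\theta\|\nabla\tilde C\|^2$, from below.

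The main proof uses only that the angles are independent and that

$$
\mathbb E[\sin\theta_j]=0,
\qquad
\gamma:=\mathbb E[\cos\theta_j]\ge e^{-\sigma^2/2}\quad\text{for }\sigma\le1 .
\tag{4}
$$

For Gaussian angles, $\gamma=e^{-\sigma^2/2}$. For uniform angles, $\gamma=\sin\sigma/\sigma\ge1-\sigma^2/6\ge e^{-\sigma^2/2}$ when $\sigma\le1$.

## III. Theoretical Results

The main theorem rests on two lemmas. The first expresses the mean gradient through the gradient at the origin, and the second controls the gradient at the origin.

### A. Backpropagation of the Mean Gradient

At fixed angles, Eq. (1) can split a Pauli string into exponentially many strings as it moves backward through the circuit. On average it does not split, because every branch carrying a sine has mean zero.

**Lemma 1.** *For every Clifford pair $(Q,\tilde Q)$ and every Pauli string $P$, there is an integer $0\le n_P\le D$, not depending on $Q$, such that*

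$$
\mathbb E_\theta[g_P(\theta)]=\gamma^{\,n_P}\,g_P(0).
$$

### B. The Linear Clifford Encoder (LCE)

The encoder follows the principle of Ref. [5]. The operator $\tilde Q$ makes a chosen Pauli term anticommute with the $k$-th generator. The operator $Q$ then prepares an eigenstate of the resulting derivative.

**Lemma 2.** *For every circuit $U$, every $k\in[D]$ and every non-identity Pauli string $P_*$, there is an explicit Clifford pair $(Q,\tilde Q)$ such that*

1. *$g_{P_*}(0)=1$;*
2. *$g_P(0)\ne0$ for at most $2^N-1$ Pauli strings $P$.*

*The operator $Q$ is one layer of single-qubit gates, and $\tilde Q$ consists of at most one SWAP and one single-qubit gate.*

With $P_*=P_{i_0}$, Eq. (3) gives

$$
(\partial_{\theta_k}\tilde C)(0)=\beta_{i_0}(H):=c_{i_0}+\sum_{i\ne i_0}c_i\,g_{P_i}(0).
\tag{5}
$$

This is Theorem 1 of Ref. [5]. There, $g_P(0)$ is written as half the difference of the expectations of $P$ at $\theta=\pm\frac\pi2e_k$, which is the same number by Eq. (1).

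### C. Escaping Barren Plateaus

**Theorem 1.** *Let $H$ be random, let $k\in[D]$ and $i_0\in\mathcal I$, and take the pair of Lemma 2 for $P_*=P_{i_0}$. Conditioned on $P_{i_0}$, the following hold with probability at least $1-|\mathcal I|\,2^{-N}$.*

*(a) For all real coefficients $c_i$ and all $0<\sigma\le1$,*

$$
\mathbb E_\theta\big[(\partial_{\theta_k}\tilde C(\theta))^2\big]\;\ge\;c_{i_0}^2\,e^{-D\sigma^2}.
\tag{6}
$$

*(b) In particular, if $c_{i_0}=\Omega(1)$ and $\sigma=\mathcal O(\|H\|^{-1}D^{-(1+\delta)/2})$ for some $\delta>0$, then $\mathbb E_\theta[(\partial_{\theta_k}\tilde C(\theta))^2]=\Omega(1)$ as $D\to\infty$.*

Part (b) is Theorem 2 of Ref. [5]. As in that work, the pair depends on $H$ only through $P_{i_0}$. Part (a) shows that neither $\delta$ nor the factor $\|H\|^{-1}$ is needed, since $\sigma=\mathcal O(D^{-1/2})$ already gives a constant. The proof applies equally to any pair that is chosen from $U$, $k$ and $P_{i_0}$ and has $g_{P_{i_0}}(0)=\pm1$. It therefore also covers the original encoder.

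### D. Fixed Observables and Larger Patches

Appendix G of Ref. [5] restates the theorem together with the expansion $\beta_{i_0}(H)^2+\mathcal O(D^{-\delta})$ of the mean squared gradient, for arbitrary $H$. Theorem 1 does not need this expansion. It too follows from Eq. (1) in a few lines, with an explicit constant.

**Proposition 1.** *For every observable $H$, every Clifford pair and every $\sigma>0$,*

$$
\Big|\,\mathbb E_\theta\big[(\partial_{\theta_k}\tilde C(\theta))^2\big]-(\partial_{\theta_k}\tilde C)(0)^2\Big|\le\|H\|^2D\sigma^2 .
$$

Together with Eq. (5) and the patch size in Theorem 1(b), this is the stated expansion. For a particular $H$ it may give no positive lower bound, because the terms in Eq. (5) can cancel. Flipping some of the input bits always prevents such a cancellation.

**Proposition 2.** *Let $H$ be any fixed observable with distinct strings $P_i$, and let $0<\sigma\le1$. For $k\in[D]$ and $i_0\in\mathcal I$, take the pair $(Q,\tilde Q)$ of Lemma 2 for $P_*=P_{i_0}$. Then Eq. (6) holds for the pair $(QX^x,\tilde Q)$ for some $x\in\{0,1\}^N$, where $X^x:=X^{x_1}\otimes\cdots\otimes X^{x_N}$.*

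Ref. [5] also conjectures that gradients decay only polynomially on a transition patch beyond the scale $D^{-1/2}$. Eq. (6) proves such a bound on a logarithmically larger patch. For fixed $\kappa>0$ and large $D$,

$$
\sigma^2\le\frac{\kappa\log D}{D}
\quad\Longrightarrow\quad
\mathbb E_\theta\big[(\partial_{\theta_k}\tilde C)^2\big]\ge c_{i_0}^2\,D^{-\kappa}.
\tag{7}
$$

This goes beyond the range $\sigma=\mathcal O(D^{-1/2})$ in which Theorem 4 of Ref. [5] guarantees a polynomial-time surrogate. We make no claim that these patches are classically hard.

## IV. An Exactly Solvable Example

Take $D=N$, $U(\theta)=\bigotimes_jR_Y(\theta_j)$ and $H=Z^{\otimes N}$, with Gaussian angles. The construction of Lemma 2 allows $\tilde Q=I$, with input $|-\rangle$ on qubit $k$ and $|0\rangle$ elsewhere. Then $\tilde C(\theta)=\sin\theta_k\prod_{j\ne k}\cos\theta_j$, and

$$
\mathbb E_\theta\big[(\partial_{\theta_k}\tilde C)^2\big]
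=\Big(\frac{1+e^{-2\sigma^2}}2\Big)^{D}
=e^{-D\sigma^2(1+\mathcal O(\sigma^2))}.
$$

The exponent in Eq. (6) is therefore asymptotically sharp for this encoder. The other gradient components have no larger second moment, because $\mathbb E[\sin^2\theta_j]\le\mathbb E[\cos^2\theta_j]$. For $\sigma=D^{-1/2+\delta}$ with $0<\delta<\frac12$, it follows that

$$
\mathbb E_\theta\|\nabla\tilde C\|^2=\exp\!\big(-(1+o(1))D^{2\delta}\big).
$$

Thus, for this encoder and general circuits, the logarithm in Eq. (7) cannot be replaced by a positive power of $D$.

## V. Conclusion

The constant gradient created by the LCE is already visible in the mean, and the mean can be computed exactly, one Pauli term at a time. This proves the gradient theorem of Ref. [5] with an explicit bound that is independent of $\|H\|$. Like the original, the result concerns the mean squared gradient at initialization. It does not bound the variance from below or guarantee convergence. We leave open whether the patches in Eq. (7) admit polynomial-time classical simulation.

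## Appendix A: Comparing Proof Techniques

Table I lists three ways to pass from a constant slope at the origin to a constant mean squared gradient on a patch.

| | Method | Angles | Patch size | Slope at the origin |
|---|---|---|---|---|
| Zhang et al. [2, Theorem 4.2] | second-moment estimate | Gaussian | small multiple of $\lVert H\rVert^{-1}D^{-1/2}$ | assumed |
| Meyer et al. [5, Appendices E–G] | derivative bounds of all orders and moments of a squared Taylor series | Gaussian or uniform | $\mathcal O(\lVert H\rVert^{-1}D^{-(1+\delta)/2})$ | constructed |
| This work | exact first moment | Gaussian or uniform | $\mathcal O(D^{-1/2})$ | constructed |

*Table I. Constant gradient bounds near the origin.*

The first two approaches treat the change of the gradient across the patch as an error whose size is governed by $\|H\|$. They do not use the Clifford structure in that step. Lemma 1 uses it to show that the unwanted terms contribute nothing to the mean.

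The closest earlier argument is that of Kulshrestha et al. [7, Theorems 1 and 2]. They bound the norm of the averaged Heisenberg-evolved observable from below by a product of damping factors. As they point out, this alone does not guarantee gradients, since the overlap with the input state is uncontrolled. Here the averaging is applied to the derivative, and the encoder supplies the overlap.

Proposition 1 uses the classical Lindeberg device of replacing one random variable at a time. Proposition 2 is related to Refs. [9, 10], where suitable randomization removes the cross terms between Pauli strings in particular circuit classes.

## Appendix B: Proof of the Main Theorem

### 1. Averaging the Rotations

*Proof of Lemma 1.* Define linear maps on operators by

$$
\mathcal L_j(t)[T]:=R_{V_j}(t)^\dagger TR_{V_j}(t)\quad(j\ne k),
\qquad
\mathcal L_k(t)[T]:=\frac{d}{dt}\big(R_{V_k}(t)^\dagger TR_{V_k}(t)\big).
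$$

The operator $\partial_{\theta_k}(\tilde U^\dagger P\tilde U)$ is obtained from $P$ by applying $\mathcal L_D(\theta_D),\dots,\mathcal L_1(\theta_1)$ in turn, interleaved with fixed Clifford conjugations. The angles are independent, so its mean is obtained by averaging each map separately.

Let $T$ be a signed string. If $T$ commutes with $V_j$, then $\mathcal L_j(t)[T]$ is constant in $t$. Otherwise, by Eq. (1), it equals $\cos t\;T+\sin t\;\mathrm iV_jT$ for $j\ne k$, and $\cos t\;\mathrm iV_kT-\sin t\;T$ for $j=k$. Since the sine has mean zero, in every case

$$
\mathbb E\big[\mathcal L_j(\theta_j)[T]\big]=\lambda\,\mathcal L_j(0)[T]
\quad\text{with }\lambda\in\{1,\gamma\}.
$$

Moreover, $\mathcal L_j(0)[T]$ is a signed string or zero, and so is any Clifford conjugate of it. The identity can therefore be applied at each gate in succession. The result is the operator at $\theta=0$, multiplied by at most $D$ factors of $\gamma$. Conjugation by $Q$ comes last and does not affect their number. Taking the expectation value in $|0\rangle$ proves the claim. $\square$

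### 2. Construction of the Encoder

*Proof of Lemma 2.* Let $A:=W_D\cdots W_{k+1}$ and $G:=AV_kA^\dagger$, a non-identity signed string. Then $U(te_k)=R_G(t)\,U(0)$. Differentiating at $t=0$ gives

$$
g_P(0)=\langle0|Q^\dagger S_PQ|0\rangle,
\qquad
S_P:=\tfrac{\mathrm i}{2}\,U(0)^\dagger\big[G,\tilde Q^\dagger P\tilde Q\big]U(0).
\tag{B1}
$$

If $\tilde Q^\dagger P\tilde Q$ commutes with $G$, then $S_P=0$. Otherwise $S_P=\mathrm i\,U(0)^\dagger G\,\tilde Q^\dagger P\tilde Q\,U(0)$ is a non-identity signed string. This equation can be solved for $P$, so the nonzero $S_P$ are pairwise distinct, even up to sign. There are only $2^N-1$ non-identity diagonal strings, and $g_P(0)\ne0$ requires $Q^\dagger S_PQ$ to be one of them up to sign. This proves claim 2 for every Clifford pair. It remains to arrange claim 1.

**Step 1: Choice of $\tilde Q$.** Pick a qubit on which $G$ acts nontrivially. After at most one SWAP, $P_*$ also acts nontrivially there. If the two strings now commute, apply a single-qubit Clifford to change the letter of $P_*$ on that qubit. Make it equal to the letter of $G$ if they differed, and different if they agreed. This reverses the commutation sign. Hence $S_{P_*}\ne0$.

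**Step 2: Choice of $Q$.** The string $S_{P_*}$ is a tensor product of factors from $\{I,\pm X,\pm Y,\pm Z\}$. On each qubit, choose a Clifford gate taking $|0\rangle$ to a $+1$ eigenvector of the corresponding factor, and let $Q$ be their tensor product. Eq. (B1) gives $g_{P_*}(0)=1$. $\square$

### 3. The Gradient Lower Bound

*Proof of Theorem 1.* Conditioning on $P_{i_0}$ fixes the pair. By Lemma 2, each $i\ne i_0$ has $g_{P_i}(0)\ne0$ with probability at most $(2^N-1)/(4^N-1)<2^{-N}$. By the union bound, with probability at least $1-|\mathcal I|2^{-N}$,

$$
g_{P_{i_0}}(0)=1
\qquad\text{and}\qquad
g_{P_i}(0)=0\quad\text{for all }i\ne i_0 .
\tag{B2}
$$

This event depends on neither the coefficients nor $\sigma$. When it occurs, Eq. (3) and Lemma 1 give $\mathbb E_\theta[\partial_{\theta_k}\tilde C]=c_{i_0}\gamma^{n}$ with $0\le n\le D$. By Eq. (4),

$$
\mathbb E_\theta\big[(\partial_{\theta_k}\tilde C)^2\big]
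\ge\big(\mathbb E_\theta[\partial_{\theta_k}\tilde C]\big)^2
\ge c_{i_0}^2\gamma^{2D}
\ge c_{i_0}^2e^{-D\sigma^2},
$$

which is (a).

For (b), Eq. (B2) shows that no other $P_i$ equals $P_{i_0}$. Therefore $\|H\|\ge2^{-N}|\operatorname{Tr}(P_{i_0}H)|=|c_{i_0}|=\Omega(1)$. The hypothesis on $\sigma$ now gives $D\sigma^2=\mathcal O(D^{-\delta})$, and (a) applies for large $D$. $\square$

## Appendix C: Fixed Observables

### 1. The Two-Sided Estimate

*Proof of Proposition 1.* Write $g:=\partial_{\theta_k}\tilde C$. At each $\theta$, this is the expectation of $\frac{\mathrm i}2[V_k,H']$ in a unit vector, where $H'$ is unitarily conjugate to $H$. Thus $|g|\le\|H\|$ everywhere.

Fix all angles except one, called $t$. By Eq. (1) and linearity, $g=u+v\cos t+w\sin t$ with real $u,v,w$. Put $r:=\sqrt{v^2+w^2}$, so that $|u|+r=\max_t|g|\le\|H\|$. The law of $t$ is symmetric, $\mathbb E[\sin^2t]\le\sigma^2$, and $0\le1-\gamma\le\sigma^2/2$. Hence

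$$
\Big|\mathbb E_t[g^2]-g^2\big|_{t=0}\Big|
=\big|(w^2-v^2)\,\mathbb E[\sin^2t]-2uv(1-\gamma)\big|
\le(r^2+|u|r)\,\sigma^2\le\|H\|^2\sigma^2 .
$$

Replacing the $D$ independent angles by zero, one at a time, and adding the errors proves the claim. $\square$

### 2. Removing Cancellations

*Proof of Proposition 2.* Put $S:=S_{P_{i_0}}$ and $M:=\sum_ic_i\gamma^{n_{P_i}}S_{P_i}$. Neither operator depends on $Q$. By Lemma 1 and Eq. (B1), the mean gradient for the pair $(QX^x,\tilde Q)$ is

$$
\mu(x):=\langle x|Q^\dagger MQ|x\rangle .
$$

By Step 2 of Appendix B 2, the vectors $Q|x\rangle$ form an eigenbasis of $S$, with eigenvalues $s(x)=\pm1$. The nonzero $S_{P_i}$ are distinct up to sign, so trace orthogonality gives

$$
2^{-N}\sum_{x\in\{0,1\}^N}s(x)\mu(x)=2^{-N}\operatorname{Tr}(SM)=c_{i_0}\gamma^{\,n_{P_{i_0}}}.
$$

Some $x$ therefore has $|\mu(x)|\ge|c_{i_0}|\gamma^D$. The mean squared gradient is at least $\mu(x)^2$, and Eq. (4) gives Eq. (6). $\square$

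Such an $x$ can be found efficiently by the standard method of conditional expectations. The function $s(x)\mu(x)$ is a linear combination of at most $|\mathcal I|$ explicit parities of $x$, so its average is easy to compute when some bits are fixed. One chooses the bits in order, never decreasing the absolute value of this average.
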